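# Equilibria in Random-Order Sequential Allocation Are EXP-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation with additive utilities and a known picking order, a pure Nash equilibrium can be found in linear time. We study what happens when the order is drawn uniformly at random after the rankings are submitted, as in the Harvard Business School draft. Our results hold for round-robin and snake drafts with any fixed number $r\ge2$ of rounds, additive utilities, an unbounded number of agents, and surplus items left unallocated. We show that any game with payoffs given by Boolean circuits can be converted in polynomial time into a draft whose Nash equilibria project onto exactly those of the game. It follows that deciding which of two items an agent ranks higher in exact mixed equilibrium is EXP-hard, even when all equilibria agree on the answer. This problem therefore has no polynomial-time algorithm, unconditionally. Pure equilibria may fail to exist, and deciding their existence is $\Sigma_2^p$-hard. Finally, finding a well-supported equilibrium with inverse-polynomial precision is PPAD-hard.

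## 1 Introduction

Sequential allocation divides indivisible items by letting agents take turns. In its one shot form, every agent submits a ranking, and at each of her turns she receives the highest-ranked item that remains. An agent may gain by ranking a popular item above one that she likes better. To predict what the mechanism does, we must therefore understand its equilibria.

Aziz, Goldberg and Walsh [3] solved this problem for a known picking sequence. In their *bluff profile*, everyone reports the order in which the items would go under truthful play. This is a pure Nash equilibrium, and it is computable in linear time. Later work considers non-additive utilities [2], the fairness of equilibria [1], and dynamics [11], again for a known sequence. Pure equilibria can fail to exist for submodular utilities [2]. In the extensive form game, computing a subgame perfect equilibrium is PSPACE-hard for many additive agents [10] and for two submodular agents [9]. For the related probabilistic serial rule, computing a pure equilibrium is NP-hard [5].

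The application that motivates the one shot model in [3] is course allocation at the Harvard Business School. There, however, the order is drawn by lottery *after* the rankings are submitted, and is reversed in alternate rounds. Budish and Cantillon [6] analyse this draft with a continuum of students, so that no single student affects what is available to the others. We ask what its equilibria look like with finitely many agents.

**Results.** Our results apply to round-robin and snake drafts with any fixed number $r\ge2$ of rounds and additive utilities. The number of agents is part of the input, and items left after the last round are unallocated.

We first show that the lottery can force most agents to report honestly the items that matter (Section 3). These agents can then carry out a computation. Our main theorem uses this to simulate any circuit game, which may have exponentially many strategies, by a draft of polynomial size (Section 4).

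As a consequence, predicting a single comparison in a single agent's equilibrium ranking is EXP-hard (Section 5). Thus an equilibrium takes linear time if the lottery precedes the reports, and provably cannot be predicted in polynomial time if it follows them. Pure equilibria may also fail to exist. The EXP-hardness uses exponentially small utility differences, so in Section 6 we also prove PPAD-hardness at inverse-polynomial precision.

The idea that a random picking order can count combinatorial objects comes from the #P-hardness proofs for random serial dictatorship [4, 14]. That mechanism is the one-round draft, in which truthful reporting is a dominant strategy. Exponential-time hardness for circuit games themselves is due to Feigenbaum, Koller and Shor [8]; see also [15].

## 2 Preliminaries

Fix $r\ge2$. A *draft* has $n$ agents and at least $rn$ items. Utilities are additive, nonnegative and rational, and are written in binary. Ties are allowed unless we say otherwise.

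Each agent submits a strict ranking of all items. A uniformly random order $\pi$ of the agents is then drawn, and $r$ rounds are played. In a *round-robin* draft every round follows $\pi$. In a *snake* draft the even rounds follow its reverse. Agents maximize expected utility. We write $A<B$ if $A$ precedes $B$ in $\pi$.

In any finite game, an *$\varepsilon$-best response* is a pure strategy whose expected payoff is within $\varepsilon$ of the best possible. An *$\varepsilon$-equilibrium* is a mixed profile in which only $\varepsilon$-best responses have positive probability. This is the well-supported notion, and the $0$-equilibria are the Nash equilibria.

**Example 1.** Take two rounds of round-robin with preferences
$$1:\ a,b,c,d\qquad\qquad 2:\ b,c,d,a.$$
If agent 1 is known to go first, both agents report $a,b,c,d$ in the bluff profile. Agent 2's threat to take $a$ costs her nothing, and it stops agent 1 from taking $b$ and then $a$. If the order is random, agent 2 must sometimes carry out the threat. When she goes first she gets $\{a,c\}$, whereas the truth would give her $\{b,c\}$. When she goes second, both reports give her $\{b,d\}$. The profile is no longer an equilibrium.

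## 3 Calling the Bluff

We define an auxiliary one-round game in which most agents have no choices. We then show that a draft, in which every agent is strategic, can simulate it.

**Networks.** A *network* consists of items, *clerks*, and *players* $P_1,\dots,P_k$. Each clerk has a fixed list of distinct items. The players have disjoint nonempty *pools* $Q_i$ of items, and *bonuses* $\beta_i:Q_i\to[0,1]$. A strategy of $P_i$ is an ordering of $Q_i$, which serves as her list. The agents arrive in uniformly random order, and each takes the first available item on her list, if there is one. We require the following.

1. Every item is *guarded* or *kept*. A guarded item has two designated *guards*, which are clerks whose lists begin with it.
2. If there are kept items, three guarded items $\kappa_1,\kappa_2,\kappa_3$ are *decoys*. Every kept item $a$ has six *keepers*, namely two clerks with list $(\kappa_j,a)$ for each $j$. No keeper is a guard.
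3. For each $i$ there is a guarded *signal* $s_i$ and a *reporter* $R_i$, a clerk with list $(s_i)$ who is not a guard. The signals are distinct and are not decoys.
4. Pools contain no signals or decoys, and no clerk lists a whole pool.

**Prizes.** For each $i$ we add a gadget made of new items and agents. It has an item $d_i$ and two *prizes* $e_i,w_i$. Each prize $g$ has four keepers. Each of these has a list $(\gamma,g)$, where $\gamma$ is a new decoy used by no other keeper. The item $d_i$ and the eight new decoys each have two guards with one-item lists. The gadget thus has 26 agents, who join the random order.

A gadget keeper is *lucky* if she precedes both guards of her decoy. Let $D_i$ be the event that $P_i<R_i$, some guard of $d_i$ precedes $R_i$, and the following holds.

- *Round-robin:* all keepers of $w_i$ are lucky and follow $P_i$, and some keeper of $e_i$ is unlucky and precedes $R_i$.
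- *Snake:* all keepers of $w_i$ are lucky and precede $P_i$, and all keepers of $e_i$ are lucky and precede $R_i$.

Let $I_i$ be the indicator that $R_i$ takes $s_i$. The payoff of $P_i$ in the *network game* is
$$v_i=\mathbb E[\text{bonus of the item that }P_i\text{ takes}]+\mathbb E[1_{D_i}I_i],$$
with bonus $0$ if she takes nothing. Later sections use only three facts about $D_i$. It has positive probability, it implies $P_i<R_i$, and it depends only on the relative order of $P_i$, $R_i$ and the 26 gadget agents.

**The draft.** The draft has all $n$ agents and all items introduced so far. We call these items *shared*. Each agent also gets $rn$ new *private* items. We extend two lists:
$$P_i:\ (Q_i,\ w_i),\qquad R_i:\ (s_i,d_i,e_i,w_i).$$
Let $\Lambda$ be the largest number of items on a list, and put
$$\eta=n^{-(2\Lambda+7)},\qquad H=4(r+1)/\eta .$$
A non-player values the $j$-th item from the end of her list at $H^j$. Player $P_i$ values $w_i$ at $H$, and $o\in Q_i$ at $H^2+(H-1)\beta_i(o)$. Everyone values her own private items at $1$ and all remaining items at $0$. Every order pattern prescribed in this section fixes at most $2\Lambda+7$ positions, so it has probability at least $\eta$.

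An agent *steals* when she takes an item that she values at $0$. Her ranking is *tidy* if it begins with her list (with a pool in any order), followed by all her private items.

Suppose that a ranking begins with the agent's list, and we make it tidy by moving her private items up. The run is unchanged until her list is exhausted, and her private items never run out. Hence she gains exactly her expected number of thefts.

**Lemma 1.** *Let $0\le\varepsilon<\eta$.*

*(i) In an $\varepsilon$-equilibrium, every guard always ranks her guarded item first, and every keeper's ranking always begins with her list.*

*(ii) Suppose that all guards and keepers other than $A$ report in this way. Then every $\varepsilon$-best response of $A$ begins with her list, followed by one of her private items, and it steals with probability at most $\varepsilon$.*

*Proof.* Let $a$ be on $A$'s list, and outside her pool if she is a player. Say that $A$ *misses* $a$ if at her first turn all earlier items of her list are gone and $a$ is available, but she never receives $a$. We claim:

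> $(*)$ An $\varepsilon$-best response that begins with the items preceding $a$ on the list misses $a$ with probability at most $\eta/4$.

Move $a$ up to the position just after those items. The agent receives the same earlier items. She receives $a$ whenever she previously received or missed it. If $a$ is worth $H^j$, she loses at most $rH^{j-1}$ on other items. The probability of a miss is therefore at most $(\varepsilon+rH^{j-1})/H^j\le\eta/4$.

(i) Let $A,B$ be the guards of $a$. If $A$ does not rank $a$ first and the order begins $A,B$, then at least one of them misses $a$. By $(*)$, $A$ fails to rank $a$ first with probability at most $1/2$, and the same holds for $B$. So any ranking of $A$ that does not begin with $a$ misses $a$ with probability at least $\eta/2$. By $(*)$, she uses no such ranking.

A keeper ranks her decoy first, since otherwise she misses it whenever she is first and one of its guards is second. Now let $A,B$ be keepers of $a$ with different decoys $\gamma,\gamma'$. Consider orders beginning
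$$\text{a guard of }\gamma,\quad A,\quad\text{a guard of }\gamma',\quad B.$$
Suppose that $A$ does not rank $a$ second. Then either she misses $a$, or she gets it in a later round and $B$ misses it. If $B$ ranks $a$ second, it is $A$ who misses. The two-step argument used for guards now applies.

(ii) Given a set $S$ of shared items and up to two items outside $S$, we can *clear* $S$ while *sparing* those items. For each kept item or prize in $S$, choose a keeper other than $A$ whose decoy is not to be spared. The numbers of keepers and decoys allow this. Begin the order with one guard other than $A$ for each item that is a chosen decoy or a guarded member of $S$. Continue with the chosen keepers. These at most $2|S|$ agents remove $S$ and the chosen decoys, and nothing else.

Suppose first that $A$ is a player. No network item survives round 1, because it has either a guard or two keepers with the same decoy. Suppose that her highest-ranked non-pool item $g$ is above some pool item. Move the pool to the top, preserving its internal order. This changes only runs in which she passed over an available pool item in round 1, and in those runs she gains at least $H^2-H-r$. Such a run occurs if the pool items above $g$ are cleared, $g$ is spared, and $A$ comes next. Her expected gain exceeds $\varepsilon$, a contradiction. So the pool comes first.

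Now let $A$ be arbitrary. Suppose that her ranking begins with the items preceding $a$ on her list and continues with $g\ne a$. Clear those items, sparing $g$ and $a$, and let $A$ pick. Next place a guard or keeper of $a$ other than $A$. In the case of a keeper whose decoy was not cleared, insert a guard of that decoy, other than $A$, before her. Then $A$ misses $a$, contrary to $(*)$. By induction, her ranking begins with her whole list.

Comparison with the tidy ranking shows that she steals with probability at most $\varepsilon$. If the item $g$ following her list were not one of her private items, clearing her list while sparing $g$ would make her steal with probability at least $\eta>\varepsilon$. ∎

Lemma 1 controls round 1. In particular, nobody steals in that round, since the first thief's top private item would have had to be stolen earlier. Rankings could still contain threats that take effect in round 2, and only after a player deviates. We next exclude the threats that matter.

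**Lemma 2.** *Fix an $\varepsilon$-equilibrium with $\varepsilon<\eta$, and a player $P_i$. With probability at least $1-n\varepsilon/\eta$, the rankings of the other agents have the following property: for every tidy ranking of $P_i$ and every order, no prize is stolen in the first two rounds.*

*Proof.* The *gap* of a ranking is the set of items between the agent's first and second private items.

Call a prize $g$ *harmless for $X$* if the draft is round-robin and $X$ guards the decoy of a keeper of $g$. That decoy is gone after $X$'s first turn, and the keeper has a turn between $X$'s first and second turns. So $g$ is always gone by $X$'s second turn.

Call a pure profile in the support *bad* if the gap of some agent $X$ contains an item $g$ that is either

- a prize that is not harmless for $X$, or
- a private item of another agent, other than that agent's top-ranked private item.

We show that a bad profile leads to a theft with probability at least $\eta$. Let $\mathcal L$ be the set of agents who list $g$. It has at most six members, and is empty if $g$ is private. Take a clearing sequence for $X$'s list; it contains no member of $\mathcal L$. For round-robin, begin the order with the clearing sequence, then $X$, then $\mathcal L$. For snake, begin with $\mathcal L$ and the clearing sequence, and put $X$ last.

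Suppose that no theft occurs. Then $X$ takes her top private item in round 1. We claim that $g$ is available at her second turn.

If $g$ is private, its owner has by then either had only one turn or used her first turn on a shared item. So she has not taken $g$.

If $g\in\{e_j,w_j\}$, every member of $\mathcal L$ takes an item ahead of $g$ in round 1. For snake, this holds because they go first and have distinct top items. For round-robin, the following items are neither on $X$'s list nor used as decoys in clearing it:

- an item of $Q_j$, if $P_j\in\mathcal L$;
- one of $s_j,d_j$, since only $R_j$ lists both;
- the decoys of the keepers of $g$, since $g$ is not harmless for $X$.

In both drafts, $X$'s second turn precedes those of $\mathcal L$. This proves the claim. Hence $X$ takes an item from her gap, which is a theft.

By Lemma 1, some theft occurs with probability at most $n\varepsilon$. The profile is therefore bad with probability at most $n\varepsilon/\eta$.

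Finally, take a profile that is not bad and replace $P_i$'s ranking by any tidy one. Then $P_i$ never steals, and nobody steals in round 1. Nobody picks below her second private item in round 2: for the first agent to do so, that item would have been stolen from another agent's gap. Hence all thefts in round 2 come from gaps. The only prizes in gaps are harmless, so none is stolen. ∎

**Lemma 3.** *For $0\le\varepsilon<\eta$, the players' orderings of their pools in any $\varepsilon$-equilibrium of the draft form a $(3n\varepsilon/\eta)$-equilibrium of the network game. Conversely, every Nash equilibrium of the network game, played with tidy rankings, is a Nash equilibrium of the draft.*

*Proof.* Consider a run in which all rankings begin with the agents' lists, nothing is stolen in round 1, and no prize is stolen in round 2. The network items are then allocated as in the network. Let $W_i$ be the indicator that $P_i$ receives $w_i$.

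Suppose that $P_i<R_i$ and that $P_i$ finds a pool item.

- In round-robin, she receives $w_i$ exactly when its keepers are lucky and follow her, and $R_i$ finds one of $s_i,d_i,e_i$ in round 1.
- In snake, she receives $w_i$ exactly when its keepers are lucky and precede her, and $R_i$ takes $s_i$ or $d_i$ in round 1 and $e_i$ in round 2. The item $e_i$ lasts until then exactly when its keepers are lucky and precede $R_i$.

In both cases, $W_i-1_{D_i}I_i$ is determined by the order alone.

If instead $R_i<P_i$, or the pool is empty when $P_i$ arrives, her ordering affects neither $I_i$ nor $W_i$. It also does not affect which case occurs. Thus $\mathbb E[W_i]-\mathbb E[1_{D_i}I_i]$ is independent of her ordering.

Now fix an $\varepsilon$-equilibrium. The expected utility of a tidy ranking of $P_i$ is
$$r+(H^2-1)\Pr[P_i\text{ finds a pool item}]+(H-1)\bigl(\mathbb E[\text{bonus}]+\Pr[P_i\text{ receives }w_i]\bigr).$$
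By Lemma 2, this equals $(H-1)v_i$ plus a term independent of her ranking, up to an error of $(H-1)n\varepsilon/\eta$. The tidy version of any ranking in her support is an $\varepsilon$-best response. Its pool ordering is therefore optimal in the network game to within $\varepsilon/(H-1)+2n\varepsilon/\eta\le3n\varepsilon/\eta$.

For the converse, Lemma 1(ii) shows that every agent has a tidy best response to tidy rankings. All tidy rankings of a non-player give her the same utility. For a player, the formula above holds without error. ∎

## 4 Universality

A *circuit game* $\Gamma$ has $k$ players, each with strategy set $\{0,1\}^t$, where $t\ge1$. The payoffs $f_i\in\{0,\dots,2^\ell-1\}$ are computed by Boolean circuits. We identify strategies with subsets of $[t]=\{1,\dots,t\}$.

We build a network in which $Q_i=\{z_i,x_{i,1},\dots,x_{i,2t}\}$. Let $S_i$ be the set of indices $j$ for which $P_i$ ranks $x_{i,j}$ above $z_i$. Her ranking *encodes* the strategy $S_i\cap[t]$.

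The random order will guess the sets $S_i$ and an evaluation of the circuits. A correct guess can cost a reporter her signal. Keepers could corrupt the check by removing items, but the first keeper to arrive removes a decoy, and this cuts the check off from the signals.

**Certificates.** A *certificate* consists of sets $\alpha_1,\dots,\alpha_k\subseteq[2t]$, an integer $0\le\rho<2^\ell$, and a string $\sigma\in\{0,1\}^B$. We choose $B$ below. A certificate is *accepted* if

- some $|\alpha_i|<t$, or
- all $|\alpha_i|=t$ and $\sigma$ is all zeros.

Its $i$-th *flag* is on if $\rho<f_i(\alpha_1\cap[t],\dots,\alpha_k\cap[t])$.

Take a circuit that computes acceptance and the flags, and form the standard conflict graph. Each wire gives a class of two vertices, one for each value, except that the acceptance wire has only the value $1$. Each gate gives a class consisting of the rows of its truth table. Two vertices are adjacent if they disagree on a wire. Let $L$ be the number of classes.

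Every class is a clique. Call an independent set with one vertex from each class a *solution*. Solutions correspond bijectively to accepted certificates.

Attach a new leaf to each wire vertex "$j\notin\alpha_i$" and to each wire vertex "flag $i$ is on". Attach further leaves until all original vertices have the same degree $\Delta$. The leaves belong to no class.

**The network.** There is an item $y_{pq}=y_{qp}$ for each edge $pq$. The clerks are as follows.

| Clerk | List |
|---|---|
| racer $\langle p,q\rangle$, for each ordered pair of adjacent vertices | $y_{pq},\ o_{p,q}$ |
| checker $C_p$, for each vertex $p$ in class $\nu$ | the $\Delta$ items $o_{p,q}$, then $c_\nu$ |
| verifier $V$ | $z_1,\dots,z_k,\ c_1,\dots,c_L,\ \kappa_1$ |
| $Y_1$ | $\kappa_1,\ \kappa_2$ |
| $Y_2$ | $\kappa_2,\ \kappa_3$ |
| $Z_i$, for each $i$ | $\kappa_3,\ b_i,\ s_i$ |
| $R_i$, for each $i$ | $s_i$ |

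The pool item $x_{i,j}$ is $o_{q,p}$, where $p$ is "$j\notin\alpha_i$" and $q$ is the first leaf attached to it. Similarly, $b_i$ is $o_{q,p}$, where $p$ is "flag $i$ is on" and $q$ is its first leaf.

The guards of $y_{pq}$ are its two racers. The decoys, the $b_i$ and the $s_i$ each get two guards with one-item lists. All other items are kept and get their six keepers. The bonus is a number $\beta$ for $z_i$, and $0$ for the other pool items. Let $K$ be the set of clerks whose lists begin with $\kappa_1$, $\kappa_2$ or $\kappa_3$.

Let $F$ be the event that $V$ takes $\kappa_1$ before any member of $K$ arrives. A solution $T$ is *consistent* with $S=(S_1,\dots,S_k)$ if its certificate has $\alpha_i\supseteq S_i$ for all $i$. For such $T$, let $E_T(S)$ be the following event:

- $\langle q,p\rangle<\langle p,q\rangle<C_p<V$ for all $p\in T$ and all neighbours $q$ of $p$;
- $\langle p,q\rangle<\langle q,p\rangle<P_i$ whenever $j\in S_i$ and $x_{i,j}=o_{q,p}$;
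- every player precedes $V$, and $V$ precedes all of $K$.

**Lemma 4.** *$F$ is the disjoint union of the events $E_T(S)$ over the solutions $T$ consistent with $S$.*

*Proof.* On $E_T(S)$, each $P_i$ takes $z_i$, and each $c_\nu$ is gone before $V$ arrives. So $F$ occurs.

Conversely, suppose that $F$ occurs. No keeper of a network item precedes $V$. Hence each $z_i$ was taken by $P_i$, and each $c_\nu$ by a checker $C_p$. Let $T$ be the set of these vertices $p$.

Each such checker found all her items $o_{p,q}$ gone. Only $\langle p,q\rangle$ could have taken $o_{p,q}$, and only after $\langle q,p\rangle$ took $y_{pq}$. This gives the first condition, and the second follows in the same way.

The two racers on an edge cannot each precede the other. So $T$ is independent, and it omits "$j\notin\alpha_i$" whenever $j\in S_i$. For the same reason the events are disjoint, since distinct solutions contain adjacent vertices. ∎

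Let $J_i$ be the following event:

- (a) $Y_1<Y_2<Z_i$, and each of these three is first among the clerks whose lists begin with the same item as hers;
- (b) a guard of $b_i$ precedes $Z_i$, or $\langle p,q\rangle<\langle q,p\rangle<Z_i$, where $b_i=o_{q,p}$;
- (c) $Z_i<R_i$, and $R_i$ precedes both guards of $s_i$.

**Lemma 5.** *Let $\varphi_i=\Pr[P_i\text{ takes }z_i]$. Then*
$$v_i=\text{constant}+\beta\varphi_i-\sum_{T\text{ consistent with }S}\Pr[E_T(S)\cap J_i\cap D_i].\tag{1}$$
*For fixed strategies of the other players, $\varphi_i$ depends only on $|S_i|$.*

*Proof.* Consider the decoys, the signals, the $b_j$, and the $y$-items on the edges of the $b_j$. Every agent except $V$ lists these items, if at all, ahead of all others. If we delete $V$, their allocation is therefore independent of the strategies. Let $I_i^0$ be the value of $I_i$ in that run.

Restoring $V$ can affect $R_i$ only through the following chain. The verifier takes $\kappa_1$, which $Y_1$ would have taken. Then $Y_1$ takes $\kappa_2$, which $Y_2$ would have taken, and $Y_2$ takes $\kappa_3$, which $Z_i$ would have taken. Finally $Z_i$ finds $b_i$ gone and takes $s_i$, which $R_i$ would have taken. This chain occurs exactly on $F\cap J_i$. Hence $I_i=I_i^0-1_{F\cap J_i}$, and (1) follows from Lemma 4.

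For the last claim, cut $V$'s list after $z_k$. This changes nothing while $z_i$ is available. Now everyone lists decoys, $y$-items and pool items ahead of all other items, so we may ignore the others. Until $P_i$ arrives, the remaining system is symmetric under permuting the $x_{i,j}$ together with their $y$-items, racers and keepers. She takes $z_i$ exactly when it is available and all $x_{i,j}$ with $j\in S_i$ are gone. The probability of this depends only on $|S_i|$. ∎

**The parameters.** The racers named in $E_T(S)$ are distinct, since their edges are distinct. So $\lambda=\Pr[E_T(\emptyset,\dots,\emptyset)]$ is the same for all solutions. With $h=1+k+L(2\Delta+1)$, it is given by
$$\lambda^{-1}=\binom{h+|K|}{h}\,h\,\bigl((2\Delta+1)2^\Delta\bigr)^L .$$
Let $n$ count all agents, including those in the prize gadgets, and let $\tau=4tk+33$. For consistent $T$ we have
$$n^{-\tau}\lambda\ \le\ \Pr[E_T(S)\cap J_i\cap D_i]\ \le\ \lambda.\tag{2}$$

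The upper bound is immediate. For the lower bound, take an order in $E_T(\emptyset,\dots,\emptyset)$. Move the racers required by $S$, suitably ordered, and one guard of $b_i$ to the front. Put $Y_1,Y_2,Z_i,R_i$ immediately after $V$, and put the guards of $s_i$ last. Place the 26 gadget agents so that $D_i$ holds. The result lies in the required event. We moved a fixed set of at most $\tau$ agents, so each result arises from at most $n^\tau$ orders.

Choose $B$ with $2^B\ge2^{\ell+2}n^{2\tau}$. A polynomial $B$ suffices, because $n$ is polynomial in $B$ and the size of $\Gamma$. Set
$$\beta=2^{\ell+1}n^\tau\lambda.$$
There are at least $2^B$ solutions and their events are disjoint, so $\beta\le2^B\lambda\le1$.

**Lemma 6.**

*(i) If $|S_i|<t$, switching to $S_i=[2t]$ raises $v_i$ by at least $\lambda$.*

*(ii) If all $|S_j|\ge t$ and $|S_i|>t$, removing an element of $S_i$ raises $v_i$ by at least $\lambda$.*

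*(iii) There is $\delta_i\ge1/n!$ such that, whenever all $|S_j|=t$, the payoff $v_i$ equals $\delta_if_i(S_1\cap[t],\dots,S_k\cap[t])$ plus a term independent of $P_i$'s strategy.*

*Proof.* (i) Enlarging $S_i$ adds no term to the sum in (1) and increases none. It removes the $2^B$ solutions in which $\alpha_i$ is the old $S_i$, every other $\alpha_j$ is $[2t]$, and $\rho=0$. By (2), the sum falls by at least $2^Bn^{-\tau}\lambda\ge2\beta$. The bonus term falls by at most $\beta$, and $\beta\ge\lambda$.

(ii) Player $P_i$ still takes $z_i$ whenever she did before. She now also takes it when the order begins with the racers that remove the items of the smaller set, followed by herself. So the bonus term rises by at least $\beta n^{-\tau}=2^{\ell+1}\lambda$. At most $2^\ell$ solutions are consistent with the new profile, so the sum rises by at most $2^\ell\lambda$.

(iii) The consistent solutions have $\alpha=S$ and $\sigma=0$, with one solution for each $\rho$. Exactly $f_i$ of them have flag $i$ on.

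Let $J_i^-$ be $J_i$ without the second alternative in (b). By relabelling racers and checkers, $\Pr[E_T(S)\cap J_i^-\cap D_i]$ has the same value $\mu$ for all the $S$ and $T$ under consideration.

If flag $i$ is on, $E_T(S)$ excludes the second alternative, so the term in (1) is $\mu$. If it is off, $E_T(S)$ does not mention the racers of $b_i$. By relabelling again, the term then has a common value $\mu'$. We have $\mu'>\mu$, since these racers may come first and both guards of $b_i$ last.

The sum in (1) is thus $2^\ell\mu'-(\mu'-\mu)f_i$. Put $\delta_i=\mu'-\mu$, which is a positive multiple of $1/n!$. By Lemma 5, the bonus term does not depend on her choice. ∎

Combining Lemmas 3 and 6 gives our main theorem.

**Theorem 1.** *Fix $r\ge2$ and either the round-robin or the snake rule. Given a circuit game $\Gamma$, one can compute in polynomial time a draft and a rational $\theta>0$ with the following properties.*

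*(i) For $0\le\varepsilon<1$, the rankings of $P_1,\dots,P_k$ in any $\theta\varepsilon$-equilibrium of the draft encode an $\varepsilon$-equilibrium of $\Gamma$.*

*(ii) Every Nash equilibrium of $\Gamma$ is encoded by a Nash equilibrium of the draft. If the former is pure, the latter can be chosen pure.*

*Proof.* Take the draft of Section 3 for the network above, and let $\theta=\eta/(3n\cdot n!)$. All numbers have polynomially many bits.

By Lemma 3, a $\theta\varepsilon$-equilibrium induces an $(\varepsilon/n!)$-equilibrium of the network game. Since $\lambda\ge1/n!$, Lemma 6(i) excludes sets smaller than $t$. Lemma 6(ii) then excludes larger sets. Every strategy of $\Gamma$ is encoded by a set of size $t$, so Lemma 6(iii) gives (i).

For (ii), encode each strategy by a set of size $t$. By Lemma 6(i) and (ii), it suffices to consider deviations to sets of size $t$. By Lemma 6(iii), none is profitable. Now apply the converse in Lemma 3. ∎

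## 5 Complexity of Exact Equilibria

The draft of Theorem 1 has ties and zero utilities. We can remove them by adding to each utility a suitable positive amount below $\theta/(2r)$. Every Nash equilibrium of this *perturbed* draft is a $(\theta/2)$-equilibrium of the original. It therefore encodes a $\frac12$-equilibrium of $\Gamma$.

**Theorem 2.** *For every fixed $r\ge2$ and either rule, there are drafts with strict preferences and positive utilities that have no pure Nash equilibrium. With ties allowed, deciding whether a pure Nash equilibrium exists is $\Sigma_2^p$-hard.*

*Proof.* Matching pennies with payoffs $0$ and $1$ has no pure $\frac12$-equilibrium, so its perturbed draft has no pure equilibrium. Deciding whether a circuit game has a pure Nash equilibrium is $\Sigma_2^p$-complete [15], and Theorem 1 preserves the answer. ∎

Mixed equilibria always exist, but might be too large to write down. We therefore ask for only one bit.

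> **Equilibrium Prediction.** The input is a draft, an agent, and two items $x,z$. It is promised that she either ranks $x$ above $z$ with probability 1 in every Nash equilibrium, or ranks $z$ above $x$ with probability 1 in every Nash equilibrium. Decide which.

**Theorem 3.** *For every fixed $r\ge2$ and either rule, Equilibrium Prediction is EXP-hard, even with strict preferences and positive utilities. In particular, for some $c>0$, no deterministic algorithm solves it in time $O(2^{N^c})$ on inputs of length $N$.*

*Proof.* Consider an acyclic circuit with $M=2^m$ NOR gates, each with at most two predecessors. The predecessors of a gate are computed from its index by a given small circuit. A gate is true exactly when none of its predecessors is true. Deciding the value of a designated output gate is EXP-hard; this is Succinct Circuit Value [12, Chapter 20].

We evaluate the circuit by a game, using the hide-and-seek device familiar from [7]. Player 1 chooses a gate $g$ and a bit $a$. Player 2 chooses a gate $h$ and a bit $b$. Player 3 chooses a bit, namely the first bit of her strategy.

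- Player 1 gets $4M$ if $g\ne h$. In addition, she gets $1/(4M)$ if $a=1$, and she gets $1$ if $a=0$, $b=1$ and $h$ is a predecessor of $g$.
- Player 2 gets $4M$ if $g=h$, and a further $1$ if also $a=b$.
- Player 3 gets $1$ if $g$ is the output gate and her bit equals $a$.

Take a $1/(8M)$-equilibrium, and let $p$ and $q$ be the distributions of $g$ and $h$. The best-response conditions give
$$p_g>0\ \Rightarrow\ q_g\le\min q+\tfrac1{2M},\qquad\quad q_h>0\ \Rightarrow\ p_h\ge\max p-\tfrac1{2M}\ge\tfrac1{2M}.$$
Applying both implications to a gate that maximizes $q$ gives $\min q\ge1/(2M)$. The second then gives $\min p\ge1/(2M)$.

We show by induction along the circuit that both players always pair a gate with its correct value. Suppose this holds for the predecessors of $g$. Player 1's additional payoff from $(g,0)$ is at least $1/(2M)$ if some predecessor is true, and is $0$ otherwise. From $(g,1)$ it is $1/(4M)$. So she uses only the correct bit. Player 2 then loses at least $1/(2M)$ by using the wrong bit at $g$, which completes the induction. For the same reason, Player 3 always plays the value of the output gate.

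Multiply all payoffs by $4M$. The result is a circuit game in which Player 3 plays the output value in every $\frac12$-equilibrium. In every Nash equilibrium of its perturbed draft, $P_3$ therefore always ranks $x_{3,1}$ above $z_3$ if the output is true, and never does so otherwise. This proves EXP-hardness. The time bound follows from the deterministic time hierarchy theorem. ∎

## 6 Approximate Equilibria

We now show that hardness remains when the precision is only inverse-polynomial.

**Theorem 4.** *For every fixed $r\ge2$ and either rule, there is a constant $c$ such that finding an $n^{-c}$-equilibrium of a draft with utilities in $[0,1]$ is PPAD-hard. This holds even if each agent values at most four items that anyone else values.*

*Proof.* Rubinstein [13] proved that, for some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-equilibrium of a two-action polymatrix game with entries in $[0,1]$ is PPAD-hard. For a game with $k$ players, replace each entry $u$ by the cost $\lceil(1-u)(k+1)/\varepsilon_0\rceil$. It is then PPAD-hard to find a $1$-equilibrium when player $i$ chooses $a_i\in\{0,1\}$ and minimizes
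$$\mathrm{cost}_i=\sum_{j\ne i}C_{ij}(a_i,a_j),$$
where the entries are nonnegative integers of size $O(k)$.

We build a network with pools $Q_i=\{o_{i,0},o_{i,1}\}$ and no bonuses. A player's action is the index of her top item.

For each $i\ne j$ and $a,b\in\{0,1\}$, create $C_{ij}(a,b)$ *readers* with list $(o_{i,a},o_{j,b},s_i)$. Create equally many with list $(o_{i,1-a},o^*,s_i)$, where $o^*$ is a new item for this choice of $i,j,a,b$. The second family makes two counts independent of $a$: the number $N_i$ of readers whose lists begin with $o_{i,a}$, and the number $N_i'$ of ordered pairs of distinct such readers with identical lists.

Add clerks with one-item lists until every non-signal item begins the same number $M\ge2$ of clerk lists. Let $Z$ consist of the players other than $P_i$ and the clerks whose lists begin with a non-signal item. Its size $z$ does not depend on $i$. Give each signal its reporter and $G=4000z^3(z+28)$ further clerks who list only that signal. All items can now be designated guarded.

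By induction on arrivals, deleting an agent can only enlarge the set of available items. So $v_i$ is a term independent of $P_i$'s strategy, minus the probability of the following *loss*: $D_i$ holds, and $R_i$ takes $s_i$ when $P_i$ is deleted but not when she is present.

In a loss, $R_i$ precedes the $G$ further clerks of $s_i$. Also, at least two members of $Z$ precede $R_i$, since a reader takes $s_i$ only after two other items are gone.

Suppose that exactly two do. One must be a reader $X$ with list $(o,o',s_i)$, where $o$ is $P_i$'s top item. The other, $Y$, must take $o'$. There are two possibilities:

- $Y$'s list begins with $o'$, and both $Y$ and $P_i$ precede $X$;
- $Y$ has the same list as $X$, and $P_i<Y<X$.

Each gives a loss, provided that $D_i$ holds and $R_i$ precedes the $G$ clerks. By symmetry, all ordered pairs $(Y,X)$ of the first kind contribute the same probability $\mu_1$, and all pairs of the second kind the same probability $\mu_2$. Therefore
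$$\Pr[\text{loss}]=\mu_1(MN_i+\mathrm{cost}_i)+\mu_2N_i'+\mathrm{err},$$
where $\mathrm{err}\ge0$ accounts for orders in which at least three members of $Z$ precede $R_i$.

Let $p_j$ be the probability that $D_i$ holds, $R_i$ precedes the $G$ clerks, and the members of $Z$ before $R_i$ form a prescribed set of size $j$. Fix a relative order of the 28 agents that determine $D_i$, and let $R_i$ have rank $h$ in it. Its contribution to $p_j$ is proportional to
$$(h-1+j)!\,(28+z+G-h-j)!.$$
Hence $p_{j+1}\le p_j(z+28)/G$.

There are at most $28\cdot29$ ways to insert $Y$ and $X$ before $R_i$ in that relative order, and at least one has $Y$ and $P_i$ before $X$. So $\mu_1\ge p_2/812$, and
$$\mathrm{err}\le\sum_{j\ge3}z^j\Bigl(\frac{z+28}{G}\Bigr)^{j-2}p_2\le\frac{p_2}{2000}\le\frac{\mu_1}{2}.$$
A $(\mu_1/2)$-equilibrium of the network game thus gives a $1$-equilibrium of the polymatrix game. Prescribing the first 30 positions shows that $\mu_1\ge n^{-30}$.

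In the draft, $\Lambda=4$ and $\eta=n^{-15}$. By Lemma 3, it suffices to find an $(n^{-46}/6)$-equilibrium. All utilities are at most $H^4$, which is polynomial in $n$, and dividing by $H^4$ completes the proof. ∎

## 7 Conclusion

The timing of the lottery changes the equilibria of sequential allocation completely. With a known order, threats are free and support a simple equilibrium. With an order drawn afterwards, threats can be costly, and two rounds suffice to simulate any circuit game. This is the smallest possible number of rounds for our hardness results, since one round is strategy-proof.

These are worst-case results, and our constructions use many agents and leave items unallocated. They leave open the complexity for a fixed number of agents, for drafts in which every item is allocated, and for constant precision.
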